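# Testing Monotone Spillover Effects without an Exposure Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample tests for monotone spillover effects assume that a known exposure mapping describes all interference. We remove this assumption and test the hypothesis that treating more units, anywhere in the population, never raises the outcome of an untreated unit. Our test conditions on a nested sequence of assignments and is valid in finite samples under every design. For bounded outcomes, and designs in which each treated unit keeps an untreated neighbor, we then determine when this null can be distinguished from the alternative that all spillovers are nonnegative and those from neighbors are at least $\epsilon$. Let $\lambda$ be the largest probability of a set of assignments none of which contains another. The minimax sum of the two error probabilities lies between $\lambda$ and $4\lambda^{\epsilon/2}/\epsilon$. For fixed $\epsilon$, consistent testing is therefore possible if and only if $\lambda\to0$. In the same setting, the smallest detectable effect under the least favorable design is $(\log 1/\lambda)^{-3/2+o(1)}$.

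**Keywords**: antichain, causal inference, interference, minimax testing, monotone spillover

## 1 Introduction

In experiments with interference, the sign of the spillover effect is often the main question. Extra policing may protect the streets that do not receive it, or it may push crime onto them.

Conditional randomization tests give finite-sample answers about the existence of spillovers (Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022). Huang, Li and Toulis (2025) extended them to the hypothesis that spillovers are monotone, and Liu, Shaikh and Zhong (2026) gave an unconditional test of that hypothesis. Both monotonicity tests assume an exposure mapping, such as the number of treated streets within 225 meters.

A rejection by these tests may therefore mean only that the mapping is wrong. The data offer little protection here, since nested exposure models admit no uniformly consistent specification test (Gao et al., 2026). Yet the claim that policing never harms an unpoliced street involves no mapping. It is not obvious that one experiment can test this claim, because every outcome may depend on the entire assignment, and only one assignment is observed.

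In this paper, we determine which experiments can test it. Call a set of assignments an *antichain* if no treated set in it contains another. Let $\lambda$ be the largest probability that the design gives to an antichain. We prove three results.

1. Under every design, there is an explicit finite-sample valid test of monotonicity that assumes no exposure mapping (Theorem 1).
2. Suppose that outcomes lie in $[0,1]$ and that each treated unit keeps an untreated neighbor. Consider alternatives in which all spillovers are nonnegative and those from neighbors are at least a fixed $\epsilon$. Both error probabilities can be sent to zero if and only if $\lambda\to0$ (Theorem 2). This requires no independence among treatments and no limit on the range of interference.
3. In the same setting, effects of order $(\log1/\lambda)^{-3/2}(\log\log1/\lambda)^5$ are detectable under every design. A rollout in a fixed order shows that the exponent $3/2$ cannot be improved (Theorem 3).

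The criterion separates designs that are usually regarded as interchangeable. Under complete randomization $\lambda=1$, and no test has power above its level. Under a Bernoulli design, $\lambda\to0$ exactly when the variance of the number treated diverges.

Our construction draws on several earlier ideas. We use conditioning mechanisms in the sense of Basse et al. (2019), and statistics that are monotone in the sense of Caughey et al. (2023). The best mechanism comes from the theorem of Dilworth (1950). Our statistic is the transition measure of Kerov (1993), which we use as an e-value (Vovk and Wang, 2021). Monotonicity without an exposure mapping appears in Manski (2013) and Choi (2017, 2018), where it is assumed in order to bound counterfactuals. To our knowledge, the designs under which it can be tested have not been characterized.

Section 2 states the problem and Section 3 outlines the method. Section 4 gives the test and implements it for standard designs. Section 5 treats arbitrary designs, and Section 6 derives the worst-case detection rate. All proofs are in Appendix A.

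## 2 Problem Setup

There are $N$ units. The assignment $Z^{\rm obs}\in\{0,1\}^N$ is drawn from a known design $P$ with support $\mathcal Z$. We write $z\le z'$ for the coordinatewise order, $z<z'$ if in addition $z\ne z'$, and $|z|=\sum_j z_j$. A *site* is a unit $j$ with $0<\mathbb P(Z^{\rm obs}_j=1)<1$.

A *table* $Y$ consists of fixed potential outcomes $Y_i(z)\in[0,1]$ for $i\in[N]$ and $z\in\mathcal Z$. We observe $Z^{\rm obs}$ and $Y^{\rm obs}=Y(Z^{\rm obs})$. Unbounded outcomes can first be mapped into $[0,1]$ by a fixed nondecreasing function, which preserves the null hypothesis below.

The analyst chooses an undirected network without self-loops. Let $\mathcal N_i$ be the neighbors of $i$, and let $w_i(z)=\sum_{j\in\mathcal N_i}z_j$. The network only says where to look for an effect. It may be very sparse, for example joining each site to its nearest street.

### 2.1 Null hypothesis and alternatives

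The null hypothesis is
$$
H_0:\quad Y_i(z')\le Y_i(z)\quad\text{for all } i \text{ and all } z\le z' \text{ in }\mathcal Z\text{ with } z'_i=0. \tag{1}
$$
It contains every table in which untreated outcomes are nonincreasing functions of $w_i(z)$, which is the null of Huang et al. (2025). The opposite direction is tested by replacing $Y$ with $1-Y$.

For $\epsilon\in(0,1]$, the alternative is
$$
H_1(\epsilon):\quad Y_i(z')\ge Y_i(z)+\epsilon\,\mathbb 1\{w_i(z')>w_i(z)\}\quad\text{for the same } i,z,z'. \tag{2}
$$
It too assumes no exposure mapping. It is nonempty whenever no unit has more than $1/\epsilon$ neighboring sites.

**Example 1 (Policing).** Let $Y_i$ measure crime on street $i$. Under $H_0$, patrols may help unpatrolled streets in any pattern and at any distance, but never harm them. Under $H_1(\epsilon)$, patrols displace crime, and raise it by at least $\epsilon$ on adjacent streets.

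A test is a function $\phi(Z^{\rm obs},Y^{\rm obs})\in[0,1]$ giving the probability of rejection. The minimax risk is
$$
R(P,\epsilon)=\inf_\phi\Big\{\sup_{Y\in H_0}\mathbb E_Y\phi+\sup_{Y\in H_1(\epsilon)}\mathbb E_Y(1-\phi)\Big\}.
$$
We use the following condition for power, but never for validity.

**Assumption 1 (Untreated neighbors).** Under every $z\in\mathcal Z$, every treated site has an untreated neighbor.

This holds if each site has a neighbor that is never eligible for treatment. Some condition of this kind is needed. If whole connected components are treated together, no untreated unit is ever exposed, and constant tables satisfy both (1) and (2).

### 2.2 Why the usual statistics fail

Call a test *affine invariant* if $\phi(z,by+c\mathbf 1)=\phi(z,y)$ for all $b>0$ and all $c$. Randomization tests based on ranks or on the difference in raw means have this property.

**Proposition 1.** *Under any design, an affine invariant test satisfies $\sup_{Y\in H_0}\mathbb E_Y\phi=\sup_{Y}\mathbb E_Y\phi$, where the second supremum is over all tables.*

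These tests are valid under their own assumptions. Without the exposure mapping, their worst-case type I error equals their best-case power.

## 3 Overview of Main Method

The procedure has three steps.

**Step 1: Conditioning on a chain.** The null compares only nested assignments. We therefore draw a *chain* $z^0<z^1<\dots<z^r$ that contains $Z^{\rm obs}=z^K$, in such a way that $K$ is uniform given the chain.

**Step 2: One outcome for each link.** For each $t\in[r]$, we pick a site that becomes treated between $z^{t-1}$ and $z^t$. We record the mean outcome $G_t$ of its neighbors that stay untreated along the chain. The site is treated exactly when $t\le K$. Displacement thus raises $G_1,\dots,G_K$ relative to $G_{K+1},\dots,G_r$.

**Step 3: Comparing the two sides of $K$.** The baseline values of the $G_t$ are arbitrary, and under the null they may all move with $K$. We need a comparison whose expectation is controlled regardless. For $a\in[0,1]^r$ and $k\in\{0,\dots,r\}$, define
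$$
\mu_k(a)=\prod_{t=1}^{k}\Big(1-\frac{1-a_t}{k-t+1}\Big)\prod_{t=k+1}^{r}\Big(1-\frac{a_t}{t-k}\Big). \tag{3}
$$

**Lemma 1.** *The function $\mu_k$ is nonnegative, nondecreasing in $a_t$ for $t\le k$, and nonincreasing in $a_t$ for $t>k$. Moreover, $\sum_{k=0}^r\mu_k(a)=1$ for every $a\in[0,1]^r$.*

Hence $(r+1)\mu_K(a)$ has mean one for every fixed baseline $a$, and movement allowed by the null can only lower it. In contrast, adding $\epsilon$ to the first $K$ coordinates multiplies it by a factor of order $K^\epsilon$.

## 4 Methodology under Standard Designs

### 4.1 The chain test

**Definition 1.** A *chain mechanism* draws a chain $\mathcal C\subseteq\mathcal Z$ containing $Z^{\rm obs}$, without using outcomes, so that $Z^{\rm obs}$ is uniform on $\mathcal C$ given $\mathcal C$. Its *cost* is $\kappa=\mathbb E[1/|\mathcal C|]$.

> **Algorithm 1 (Chain test).**
>
> 1. Draw $\mathcal C=\{z^0<\dots<z^r\}$ from a chain mechanism, and define $K$ by $Z^{\rm obs}=z^K$.
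> 2. For $t\in[r]$, let $j_t$ be the lowest-numbered unit treated in $z^t$ but not in $z^{t-1}$. Let $\mathcal U_t=\{i\in\mathcal N_{j_t}:z^r_i=0\}$.
> 3. Let $G_t$ be the mean of $Y_i^{\rm obs}$ over $\mathcal U_t$, or $1/2$ if $\mathcal U_t$ is empty.
> 4. Output $\mathrm{pval}=\min\{1,\ [(r+1)\mu_K(G)]^{-1}\}$.

**Theorem 1.** *Consider any design, any network, and any chain mechanism of cost $\kappa$.*

*(a) Under $H_0$, $\mathbb P(\mathrm{pval}\le\alpha\mid\mathcal C)\le\alpha$ for all $\alpha\in[0,1]$.*

*(b) Under Assumption 1 and $H_1(\epsilon)$, $\mathbb E[\mathrm{pval}]\le4\kappa^\epsilon/\epsilon^2$.*

The test does not need to know $\epsilon$. It also retains power when only a random fraction of the sites has an effect.

**Proposition 2.** *Let Assumption 1 hold. Let $\mathcal D$ contain each site independently with probability $\rho$, independently of $(Z^{\rm obs},\mathcal C)$. Suppose that the table, which may depend on $\mathcal D$, satisfies (2) with $w_i$ counting only neighbors in $\mathcal D$. Then Algorithm 1, applied to the outcomes $\frac14+\frac12Y^{\rm obs}$, satisfies*
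$$
\mathbb P(\mathrm{pval}>\alpha)\le20\,\alpha^{-1/2}\kappa^{\rho\epsilon/8},
$$
*where the probability also averages over $\mathcal D$.*

### 4.2 Drawing the chain

**Exchangeable designs.** Suppose that $k$ sites are treated with probability $q_k$, and that all sets of $k$ sites are equally likely. Having observed $k$ treated sites, list the treated sites in random order, followed by the untreated sites in random order. Draw $U$ uniformly from $(0,q_k)$. Let $\mathcal C$ consist of the assignments that treat the first $l$ sites on the list, for all $l$ with $q_l>U$.

**Non-uniform Bernoulli designs.** Suppose that sites are treated independently with probabilities $p_j$. Having observed $z$, place each site $j$ in a set $F$ independently with probability $\min(p_j,1-p_j)/\mathbb P(Z_j^{\rm obs}=z_j)$. Hold the treatments outside $F$ fixed, and apply the previous mechanism to $F$ with $q_k=\binom{|F|}{k}2^{-|F|}$.

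**Proposition 3.** *Both procedures are chain mechanisms. The first has cost $\max_kq_k$. The second has cost at most $(2v)^{-1/2}$, where $v=\sum_jp_j(1-p_j)$.*

## 5 Methodology under Arbitrary Designs

**Definition 2.** A set $\mathcal A\subseteq\mathcal Z$ is an *antichain* if it contains no pair $z<z'$. The *antichain mass* of the design is
$$
\lambda=\lambda(P)=\max\{P(\mathcal A):\mathcal A\text{ is an antichain}\}.
$$

A chain meets an antichain at most once, so every chain mechanism has cost $\kappa\ge\lambda$. Dilworth's theorem shows that this bound is attained.

**Lemma 2.** *Every design has a chain mechanism of cost $\lambda$.*

Conversely, the null places no restriction on outcomes within an antichain. Together with Theorem 1, these facts give our main result.

**Theorem 2.** *(a) For every design, every test $\phi$ and every table $Y^1$,*
$$
\sup_{Y\in H_0}\mathbb E_Y\phi+\mathbb E_{Y^1}(1-\phi)\ge\lambda .
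$$

*(b) If Assumption 1 holds and $H_1(\epsilon)$ is nonempty, then*
$$
\lambda\le R(P,\epsilon)\le\frac4\epsilon\,\lambda^{\epsilon/2}.
$$

*(c) Fix $\epsilon$, and consider a sequence of experiments satisfying the conditions of (b). The following are equivalent:*

- *(i) $\lambda\to0$;*
- *(ii) $R(P,\epsilon)\to0$;*
- *(iii) some sequence of tests has size tending to zero over $H_0$, and power tending to one at some sequence of tables.*

Part (c) is a dichotomy. If a design can consistently detect even one fully specified table, then the chain test detects all of $H_1(\epsilon)$ uniformly.

**Remark 1 (Fixed number treated).** If $|z|$ is constant on $\mathcal Z$, then $\lambda=1$, and no test has power above its level at any table. This covers complete randomization, matched pairs, and stratified designs with fixed counts. For the same reason, a test that is valid conditionally on the number treated is powerless under every design.

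**Remark 2 (Random number treated).** Each set $\{z:|z|=k\}$ is an antichain. For exchangeable designs, Proposition 3 therefore gives $\lambda=\max_kq_k$, which is a form of the inequality of Lubell (1966). For Bernoulli designs, Proposition 3 and Chebyshev's inequality give
$$
\frac{3}{16\sqrt v+4}\le\lambda\le\frac1{\sqrt{2v}} .
$$
For instance, every Bernoulli design on the 967 Medellín hotspots studied by Huang et al. (2025) has $\lambda>0.01$. In general, a variable number treated is not enough. A design that treats one of many disjoint nonempty groups, all of different sizes, has $\lambda=1$.

**Remark 3 (Relation to earlier results).** Huang et al. (2025) also cover arbitrary designs, but their result concerns validity under an exposure mapping, and they leave power open. Chen, Roth and Spiess (2025) find that monotonicity is hard to test even without interference, because units with opposite effects mask one another. The obstacle in Theorem 2(a) is different, since it remains when every unit violates the null in the same direction.

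## 6 The Smallest Detectable Effect

Write $L=\log(1/\lambda)$. Theorem 2 guarantees detection once $\epsilon$ exceeds a multiple of $(\log L)/L$. A different statistic on the same chain does better.

The idea is to use maxima. Along a sequence of $m\asymp L$ nested intervals shrinking to $K$, the maximum of the baseline can only fall, and it falls by at most one in total. It therefore changes by $O(1/m)$ at a typical scale. Averaging over $m$ scales should reveal effects of size $m^{-3/2}$.

To exploit this, the test must magnify a narrow range of outcomes, and it must locate that range from the data. Movement of the outcomes under the null could distort this choice. We locate the range by a binary search in which every query also contributes to the statistic. Any movement that redirects the search then lowers the statistic by more than it can gain.

Given $\alpha\in(0,1/4)$, set
$$
m=\lfloor\tfrac12\log_3(1/\lambda)\rfloor,\qquad\tau=\lceil\log_2m\rceil,\qquad B=96\tau^3,\qquad J=\lfloor m/(2B\tau)\rfloor .
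$$
Let $T$ be the largest integer with $2^{T-1}\le\alpha J/8$, and let $h=2^{1-T}$. We take $\lambda$ small enough that $T\ge1$.

For $0\le g<T$, the intervals of *generation* $g$ are the $2^g$ closed dyadic subintervals of $[0,1]$ of length $2^{-g}$. If $g<T-1$, let $I^-$ and $I^+$ be the lower and upper halves of such an interval $I$, and let $\psi_I(u)$ indicate that $u$ exceeds the midpoint of $I$. For $I=[c,c+h]$ in the last generation, let $\psi_I$ equal $0$ below $c-2h$, equal $1$ above $c+3h$, and be linear in between.

> **Algorithm 2 (Multiscale chain test).**
>
> 1. Draw a chain using Lemma 2. Cut it into consecutive runs of $3^m$ assignments and a shorter remainder. If $Z^{\rm obs}$ is in the remainder, accept. Otherwise compute $K$ and $G$ as in Algorithm 1, using the run that contains $Z^{\rm obs}$ as the chain.
> 2. For $0\le j\le m$, let $\mathcal I_j$ be the set of integers in $\{0,\dots,3^m-1\}$ that share the first $j$ of their $m$ ternary digits with $K$. Call a depth $j<m$ *active* if $K$ is outside the middle third of $\mathcal I_j$. If fewer than $JTB$ depths are active, accept.
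> 3. For $\ell\le JTB$, let $j$ be the $\ell$th active depth. Let $y_\ell$ be the maximum of $G_t$ over the middle third of $\mathcal I_j$. Set $\sigma_\ell=1$ if $K$ is in the upper third, and $\sigma_\ell=-1$ otherwise.
> 4. Divide the indices $\ell$, in order, into $J$ *epochs*. Divide each epoch, in order, into *stages* $0,\dots,T-1$ of length $B$. Within an epoch, for $I$ of generation $g$, sum over stage $g$ to form
> $$D_I(y)=\frac1B\sum_\ell\sigma_\ell\psi_I(y_\ell),\qquad \pi_I(y)=\frac1B\sum_\ell\psi_I(y_\ell).$$
> 5. Set $V_I=D_I$ in the last generation. In earlier generations, set
> $$V_I=D_I+\pi_IV_{I^+}+(1-\pi_I)V_{I^-}.\tag{4}$$
> 6. Let $S(y)$ be the sum of $V_{[0,1]}(y)$ over the epochs. Reject if $S(y)\ge s:=\sqrt{2JT\log(1/\alpha)/B}$.

**Theorem 3.** *(a) For every $\alpha\in(0,1/4)$ there are constants $C_\alpha,\lambda_\alpha>0$ with the following property. Under any design with $\lambda\le\lambda_\alpha$, Algorithm 2 has size at most $2\alpha$ over $H_0$. If also Assumption 1 holds and*
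$$
\epsilon\ge C_\alpha L^{-3/2}(\log L)^5,
$$
*then its two worst-case error probabilities sum to at most $4\alpha$.*

*(b) Let there be $n=2^m-1$ sites, for any integer $m\ge1$, each joined only to its own never-treated unit. Treat sites $1,\dots,K$, with $K$ uniform on $\{0,\dots,n\}$. Then Assumption 1 holds, $\lambda=2^{-m}$, and*
$$
R(P,\epsilon)\ge1-11\,\epsilon L^{3/2}\qquad\text{for all }\epsilon\le1/2.
$$

The worst-case detection rate is thus $L^{-3/2}$, up to a power of $\log L$.

**Remark 4 (Cost of dropping the mapping).** The tables used to prove (b) all depend on the assignment only through $w_i(z)$. For this rollout, knowing the exposure mapping would therefore improve the rate by at most a power of $\log\log n$.

**Remark 5 (Origin of the exponent).** The prior used in (b) is the binary-tree noise of differentially private counting (Dwork et al., 2010; Chan et al., 2011). A matching $\log^{3/2}$ lower bound for that problem, which we attribute from memory to Bairaktari and Larsen (2026), suggested the exponent in (a). Our proofs use no result from that literature.

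## 7 Concluding Remarks

Monotonicity of spillovers can be tested without a model of interference. For bounded outcomes and under Assumption 1, it can be tested consistently against displacement exactly when the antichain mass vanishes. An experimenter who wants such a test must leave the number of treated units random and make nested assignments likely.

Our guarantees hold uniformly over designs and baselines, and they are correspondingly slow. Algorithm 2 in particular serves to identify the exponent and is not intended for practical sample sizes. Theorem 3 does not say that every design is as hard as the rollout. We also do not know whether the factor $(\log L)^5$ can be removed, or what replaces the antichain criterion when Assumption 1 fails.

## Appendix A. Proof of Results

### A.1 Proposition 1 and the lemmas

**Proof of Proposition 1.** Given any table $Y$, put
$$
Y^0_i(z)=\frac{Y_i(z)+N-|z|}{N+1}\in[0,1].
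$$
If $z<z'$, then $Y_i(z')-|z'|\le-|z|\le Y_i(z)-|z|$, so $Y^0\in H_0$. By invariance, $\phi(z,Y^0(z))=\phi(z,Y(z))$ for every $z$. ∎

**Proof of Lemma 1.** Every factor in (3) is nonnegative and monotone in the stated direction. For the sum, let $f(u)=\prod_{t=1}^r(u-t+a_t)$. Since $\prod_{l\in\{0,\dots,r\}\setminus\{k\}}(k-l)=(-1)^{r-k}k!\,(r-k)!$, we have
$$
\mu_k(a)=\frac{f(k)}{\prod_{l\ne k}(k-l)} .
$$
By Lagrange interpolation at $0,\dots,r$, the sum of these ratios is the coefficient of $u^r$ in $f$, which is one. ∎

**Proof of Lemma 2.** Dilworth's theorem states that a finite partially ordered set whose largest antichain has $w$ elements can be partitioned into $w$ chains.

Suppose first that there is a positive integer $M$ such that every $MP(z)$ is an integer. Replace each $z$ by $MP(z)$ mutually incomparable copies, with copies of different assignments ordered as before. The largest antichain now has $M\lambda$ elements. Partition the copies into $M\lambda$ chains, and give each chain weight $1/M$. This yields weights $\omega_C\ge0$ on the nonempty chains $C\subseteq\mathcal Z$ with
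$$
\sum_{C\ni z}\omega_C=P(z),\qquad\sum_C\omega_C=\lambda. \tag{5}
$$
For general $P$, approximate it by rational designs with the same support and pass to a convergent subsequence of weights. Since $\lambda$ is continuous in $P$, (5) holds in the limit.

Given $Z^{\rm obs}=z$, draw $C\ni z$ with probability $\omega_C/P(z)$. Then $\mathbb P(Z^{\rm obs}=z,\mathcal C=C)=\omega_C$ for every $z\in C$. So $Z^{\rm obs}$ is conditionally uniform, and the cost is $\sum_C\omega_C=\lambda$. ∎

For a fixed chain, let $G_t(k)$ be the value that $G_t$ takes when $Z^{\rm obs}=z^k$.

**Lemma 3.** *Fix a chain and a table. In each case below, there is a vector $a\in[0,1]^r$, not depending on $k$, with the stated property.*

*(a) Under $H_0$: $G_t(k)\le a_t$ for $t\le k$, and $G_t(k)\ge a_t$ for $t>k$.*

*(b) Under Assumption 1 and $H_1(\epsilon)$: $G_t(k)\ge a_t+\epsilon/2$ for $t\le k$, and $G_t(k)\le a_t-\epsilon/2$ for $t>k$.*

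**Proof.** The units in $\mathcal U_t$ are untreated along the whole chain. Under $H_0$, $G_t(k)$ is therefore nonincreasing in $k$, and we take $a_t=G_t(t)$.

In case (b), $j_t$ is a site treated in $z^r$, so $\mathcal U_t$ is nonempty. Every $i\in\mathcal U_t$ has $w_i(z^t)>w_i(z^{t-1})$. Hence $G_t(k)$ is nondecreasing in $k$, and $G_t(t)\ge G_t(t-1)+\epsilon$. Take $a_t=G_t(t-1)+\epsilon/2$. ∎

### A.2 Proof of Theorem 1

**(a)** Condition on $\mathcal C$. Lemmas 1 and 3(a) give $\mu_k(G(k))\le\mu_k(a)$ for every $k$. Since $K$ is uniform,
$$
\mathbb E\big[(r+1)\mu_K(G)\mid\mathcal C\big]=\sum_{k=0}^r\mu_k(G(k))\le\sum_{k=0}^r\mu_k(a)=1 .
$$
Markov's inequality gives the claim.

**(b)** Let $\delta=\epsilon/2$, take $a$ from Lemma 3(b), and put $\nu_k=\mu_k(\mathbf 1-a)$. By Lemma 1, $\mathbb E[(r+1)\nu_K\mid\mathcal C]=1$. We bound the product $\mu_k(G(k))\,\nu_k$ from below, one index $t$ at a time.

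If $t\le k$, put $d=k-t+1$. The two factors indexed by $t$ satisfy
$$
\Big(1-\frac{1-G_t(k)}d\Big)\Big(1-\frac{a_t}d\Big)\ge1-\frac{1-G_t(k)+a_t}d\ge1-\frac{1-\delta}d. \tag{6}
$$
If $t>k$, put $d=t-k$. Then
$$
\Big(1-\frac{G_t(k)}d\Big)\Big(1-\frac{1-a_t}d\Big)\ge1-\frac{1+G_t(k)-a_t}d\ge1-\frac{1-\delta}d. \tag{7}
$$
Thus $\mu_k(G(k))\,\nu_k\ge b_kb_{r-k}$, where $b_k=\prod_{d=1}^k\{1-(1-\delta)/d\}$. The sequence $b_k$ is nonincreasing. Using $1+\delta/d\ge(1+1/d)^\delta$, we get
$$
b_{r+1}=\frac\delta{r+1}\prod_{d=1}^r\Big(1+\frac\delta d\Big)\ge\delta\,(r+1)^{\delta-1}.
$$
Hence $\mu_K(G)\,\nu_K\ge\delta^2(r+1)^{\epsilon-2}$, and so
$$
\mathrm{pval}\le\delta^{-2}(r+1)^{-\epsilon}\cdot(r+1)\nu_K .
$$
Taking expectations and applying Jensen's inequality,
$$
\mathbb E[\mathrm{pval}]\le\delta^{-2}\,\mathbb E|\mathcal C|^{-\epsilon}\le\delta^{-2}\kappa^\epsilon .\qquad∎
$$

### A.3 Proofs of Propositions 2 and 3

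**Proof of Proposition 2.** Fix $\mathcal C$ and $\mathcal D$. The rescaled values $G_t(k)$ lie in $[1/4,3/4]$. Put
$$
\delta_t=\frac\epsilon4\,\mathbb 1\{j_t\in\mathcal D\},\qquad a_t=G_t(t-1)+\delta_t\in[1/4,3/4],\qquad \nu_k=\mu_k(\mathbf 1-a).
$$
Then (6) and (7) hold with $\delta_t$ in place of $\delta$. Write $d_t$ for the value of $d$ at index $t$ when $k=K$.

At most two indices have $d_t=1$, and for these the left side of (6) or (7) is at least $1/16$. For the others, the right side equals $(1-1/d_t)\{1+\delta_t/(d_t-1)\}$. On each side of $K$, the factors $1-1/d_t$ have product at least $1/|\mathcal C|$. Therefore
$$
\mathrm{pval}\le\frac{256\,|\mathcal C|\,\nu_K}{\Pi},\qquad\Pi=\prod_{t:\,d_t\ge2}\Big(1+\frac{\delta_t}{d_t-1}\Big).
$$

Since $\delta_t\le1$, we have $\Pi^{-1}\le\prod_{d_t\ge2}(1-\delta_t/d_t)$. The sites $j_t$ are distinct, so the $\delta_t$ are independent given $(\mathcal C,K)$. One side of $K$ has at least $r/2$ indices, so $\sum_{d_t\ge2}1/d_t\ge\log(|\mathcal C|/4)$. Hence
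$$
\mathbb E\,\Pi^{-1}\le\mathbb E\,(4/|\mathcal C|)^{\rho\epsilon/4}\le(4\kappa)^{\rho\epsilon/4}.
$$
Because $\mathbb E[|\mathcal C|\nu_K]=1$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\sqrt{\mathrm{pval}}\le16(4\kappa)^{\rho\epsilon/8}\le20\,\kappa^{\rho\epsilon/8}.
$$
Markov's inequality completes the proof. ∎

**Proof of Proposition 3.** Let there be $n$ sites. In the exchangeable case, the joint density of $k$, the list and $U$ is
$$
\frac{q_k}{\binom nk}\cdot\frac1{k!\,(n-k)!}\cdot\frac{\mathbb 1\{U<q_k\}}{q_k}=\frac{\mathbb 1\{U<q_k\}}{n!}.
$$
Given the list and $U$, the count $k$ is therefore uniform on $\{l:q_l>U\}$, as required. Integrating $1/|\mathcal C|$ against this density gives $\int_0^{\max_kq_k}du=\max_kq_k$.

In the Bernoulli case, sites belong to $F$ independently with probabilities $f_j=2\min(p_j,1-p_j)$. Given $F$ and the treatments outside it, the treatments in $F$ are independent fair coins, so the first case applies. Its conditional cost is the largest binomial probability, which is at most $(|F|+1)^{-1/2}$. Finally,
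$$
\mathbb E\frac1{|F|+1}=\int_0^1\prod_j(1-f_ju)\,du\le\frac1{\sum_jf_j}\le\frac1{2v},
$$
and Jensen's inequality gives the bound. ∎

### A.4 Proof of Theorem 2

**(a)** Let $\mathcal A$ be an antichain with $P(\mathcal A)=\lambda$. Define
$$
Y^0_i(z)=\begin{cases}Y^1_i(z)&\text{if }z\in\mathcal A,\\ 1&\text{if }z<z^*\text{ for some }z^*\in\mathcal A,\\ 0&\text{otherwise.}\end{cases}
$$
The first two cases are disjoint because $\mathcal A$ is an antichain.

Suppose that $z<z'$ and $Y_i^0(z')>0$. Then $z'\le z^*$ for some $z^*\in\mathcal A$, so $z<z^*$ and $Y^0_i(z)=1$. Hence $Y^0\in H_0$. The two tables produce the same data on $\mathcal A$, so $\mathbb E_{Y^0}\phi+\mathbb E_{Y^1}(1-\phi)\ge P(\mathcal A)$.

**(b)** The lower bound follows from (a). For the upper bound, let $\alpha=2\lambda^{\epsilon/2}/\epsilon$. We may assume $\alpha<1$, since $R\le1$. Run Algorithm 1 with the mechanism of Lemma 2, and reject when $\mathrm{pval}\le\alpha$. By Theorem 1, the type I error is at most $\alpha$, and the type II error is at most $\mathbb E[\mathrm{pval}]/\alpha\le\alpha$.

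**(c)** Part (b) shows that (i) implies (ii). Since $H_1(\epsilon)$ is nonempty, (ii) implies (iii). Part (a) shows that (iii) implies (i). ∎

### A.5 Proof of Theorem 3(a)

The choice of parameters gives
$$
T\le\tau,\qquad J\,2^T\le m^2,\qquad JTB\le \frac m2,\qquad\frac8{\alpha J}\le h<\frac{16}{\alpha J}.
$$
By (5), the algorithm accepts in line 1 with probability at most $3^m\lambda\le\sqrt\lambda$. Otherwise, given the run, the ternary digits of $K$ are independent and uniform. The number of active depths is then binomial with parameters $(m,2/3)$. By Hoeffding's inequality, the algorithm accepts in line 2 with probability at most $e^{-m/18}$.

**1. A predictable reference sequence.** Take $a$ from Lemma 3, applied to the run. Define $x_\ell$ in the same way as $y_\ell$, with $a$ in place of $G$. If $\sigma_\ell=1$, every $t$ in the relevant middle third satisfies $t\le K$. If $\sigma_\ell=-1$, every such $t$ exceeds $K$. Taking maxima in Lemma 3 therefore gives
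$$
\sigma_\ell(y_\ell-x_\ell)\le0\ \text{ under }H_0,\qquad\sigma_\ell(y_\ell-x_\ell)\ge\epsilon/2\ \text{ under }H_1(\epsilon). \tag{8}
$$

Condition on the run and on the set of active depths. The $\sigma_\ell$ are then independent uniform signs, and $x_\ell$ is a function of $\sigma_1,\dots,\sigma_{\ell-1}$. Let $\mathcal E$ be the event that $|D_I(x)|\le1/(4T)$ for every $I$ in every epoch. The Azuma–Hoeffding inequality and a union bound give
$$
\mathbb P(\mathcal E^c)\le2m^2e^{-B/(32T^2)}\le2m^2e^{-3\tau}\le2/m.
$$
On $\mathcal E$, the recursion (4) gives $|V_I(x)|\le1/4$ for all $I$.

Unrolling (4) shows that $S(x)=B^{-1}\sum_\ell\sigma_\ell c_\ell$. Here $c_\ell$ is a convex combination of the values $\psi_I(x_\ell)$, with weights determined by earlier stages. So $c_\ell\in[0,1]$ is a function of $\sigma_1,\dots,\sigma_{\ell-1}$. A second application of the Azuma–Hoeffding inequality gives
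$$
\mathbb P(S(x)\ge s)\le\alpha,\qquad\mathbb P(S(x)\le-s)\le\alpha. \tag{9}
$$

**2. Comparing $y$ with $x$.** Put $\zeta=-1$ under $H_0$ and $\zeta=1$ under $H_1(\epsilon)$. Within an epoch, define
$$
\Delta_I=\zeta\{V_I(y)-V_I(x)\},\qquad e_I=\frac1B\sum_\ell|\psi_I(y_\ell)-\psi_I(x_\ell)|,
$$
where the sum runs over the stage used for $I$. Each $\psi_I$ is nondecreasing, so (8) implies $\zeta\{D_I(y)-D_I(x)\}=e_I$. Also, $|\pi_I(y)-\pi_I(x)|\le e_I$.

In the last generation, $\Delta_I=e_I$. In earlier generations, (4) gives
$$
\Delta_I=e_I+\pi_I(y)\Delta_{I^+}+\{1-\pi_I(y)\}\Delta_{I^-}+\zeta\{\pi_I(y)-\pi_I(x)\}\{V_{I^+}(x)-V_{I^-}(x)\}.
$$
On $\mathcal E$, the last term is at least $-e_I/2$. Thus
$$
\Delta_I\ge e_I/2+\pi_I(y)\Delta_{I^+}+\{1-\pi_I(y)\}\Delta_{I^-}. \tag{10}
$$
By backward induction, every $\Delta_I$ is nonnegative on $\mathcal E$. Under $H_0$, this means $S(y)\le S(x)$. By (9), the size is at most $\alpha+2/m$, which is at most $2\alpha$ for small $\lambda$.

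**3. The gain in a quiet epoch.** From now on, assume $H_1(\epsilon)$. Call an epoch *quiet* if the smallest interval $W$ containing its values $x_\ell$ has length at most $h$. Let
$$
\gamma=\frac{\min(\epsilon/2,\,h)}{5h}\le\frac15 .
$$
We claim that on $\mathcal E$, in a quiet epoch, $\Delta_I\ge\gamma$ for every $I$ that meets $W$.

If $I=[c,c+h]$ is in the last generation, then $W\subseteq[c-h,c+2h]$. The function $\psi_I$ has slope $1/(5h)$ within distance $h$ of this set. By (8), $\Delta_I=e_I\ge\gamma$.

Now let $I$ be in an earlier generation, and assume the claim for its halves. If both halves meet $W$, then (10) gives the claim for $I$. If one half misses $W$, then $W$ lies strictly on the other side of the midpoint. That half has weight zero in (4) under $x$, and so has weight at most $e_I$ under $y$. By (10),
$$
\Delta_I\ge e_I/2+(1-e_I)\gamma\ge\gamma .
$$
This proves the claim. In particular, on $\mathcal E$,
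$$
S(y)\ge S(x)+\gamma\cdot\#\{\text{quiet epochs}\}. \tag{11}
$$

**4. Most epochs are quiet.** In this step we condition only on the run. Set $a_0=0$. Let $A_j$ be the maximum of $a$ over $\mathcal I_j$, and let $X_j\le A_j$ be its maximum over the middle third of $\mathcal I_j$.

The sequence $A_j\in[0,1]$ is nonincreasing. Given $\mathcal I_j$, the next interval is the middle third with probability $1/3$. Hence $\mathbb E(A_j-A_{j+1})\ge\mathbb E(A_j-X_j)/3$. Summing over $j$ gives
$$
\mathbb E\sum_{j<m}(A_j-X_j)\le3 .
$$

In any epoch, the length of $W$ is at most the fall of $A_j$ across the epoch plus the sum of $A_j-X_j$ over its depths. The lengths of all epochs therefore sum to at most $1+\sum_{j<m}(A_j-X_j)$, whose mean is at most $4$. If more than $J/2$ epochs are not quiet, this quantity exceeds $hJ/2\ge4/\alpha$. By Markov's inequality, that has probability at most $\alpha$.

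**5. Conclusion.** Suppose that $\gamma\ge4s/J$. By (9), (11) and the bounds above, the type II error is at most
$$
\sqrt\lambda+e^{-m/18}+2/m+2\alpha .
$$
Adding the size gives at most $4\alpha$ for small $\lambda$.

For small $\lambda$ we also have $4s/J\le1/5$. The condition $\gamma\ge4s/J$ then holds whenever $\epsilon\ge40hs/J$, and
$$
\frac{40hs}{J}\le\frac{640}{\alpha}\sqrt{\frac{2\tau\log(1/\alpha)}{B}}\;J^{-3/2}.
$$
Since $B\asymp\tau^3$ and $J\asymp m/\tau^4$, the right side is of order $\tau^5m^{-3/2}$, with a constant depending only on $\alpha$. Finally, $m\asymp L$ and $\tau\asymp\log L$. ∎

### A.6 Proof of Theorem 3(b)

The support is a chain of $2^m$ equally likely assignments, so $\lambda=2^{-m}$. Assumption 1 holds by construction.

Let $\eta=1/(2m)$, and let $f(u)=(2/\eta)\sin^2(\pi u/\eta)$ on $[0,\eta]$ and zero elsewhere. For each dyadic block $Q\subseteq\{1,\dots,2^m\}$ of size $1,2,\dots,2^{m-1}$, draw $\xi_Q$ independently from the density $f$. Put $a_j=\sum_{Q\ni j}\xi_Q\in[0,1/2]$.

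Give every site the outcome zero. Give the neighbor of site $j$ the outcome $a_j$ in one random table, and $a_j+\epsilon z_j$ in another. The first table always lies in $H_0$, and the second always lies in $H_1(\epsilon)$.

Given $K$, the set $\{1,\dots,K\}$ is a disjoint union of at most $m$ blocks. The data under the second table are obtained from the data under the first by adding $\epsilon$ to $\xi_Q$ for those blocks. The function $\sqrt f$ is absolutely continuous on $\mathbb R$, so
$$
\int\big(\sqrt{f(u-\epsilon)}-\sqrt{f(u)}\big)^2du\le\epsilon^2\int\big\{(\sqrt f)'(u)\big\}^2du=\frac{\pi^2\epsilon^2}{\eta^2}=4\pi^2m^2\epsilon^2 .
$$
This squared Hellinger distance is subadditive over independent coordinates, and its square root bounds the total variation distance. The two laws of the data are therefore within total variation distance $2\pi m^{3/2}\epsilon$.

It follows that every test has worst-case errors summing to at least $1-2\pi m^{3/2}\epsilon$. Since $m=L/\log2$ and $2\pi(\log2)^{-3/2}<11$, the result follows. ∎
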